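# Removing the Solvability Assumption from the Averaged Shrinking Projection Method by a Quadratic Variation Condition on the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shrinking projection method of Jitpeera and Kumam treats a fixed point problem, two variational inequalities and two generalized mixed equilibrium problems through one weighted average. Their theorem assumes that a common solution exists, and without this assumption the method may converge to a nonsolution. We remove the assumption, leaving the algorithm unchanged, when the step sizes have finite quadratic variation and the weights satisfy a roughness condition, which convergent weights can meet. The iterates then converge strongly if and only if a common solution exists, and the limit is the nearest one. For averages of $m$ Lipschitz mappings in dimension at least $m+2$, roughness is necessary and sufficient to exclude false limits. For two nonexpansive mappings in dimension at least three, the method distinguishes all solvable from all unsolvable problems exactly when the weights have infinite quadratic variation. We apply the results to convex feasibility problems.

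## 1. Introduction

Throughout, $H$ is a real Hilbert space, $E\subset H$ is nonempty, closed and convex, and $P_E$ is the metric projection onto $E$. We write $F(T)$ for the fixed point set of $T$. A mapping $S:E\to E$ is *$k$-strictly pseudocontractive*, where $0\le k<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\qquad x,y\in E.$$
The case $k=0$ gives the *nonexpansive* mappings. A mapping $A:E\to H$ is *$\beta$-inverse-strongly monotone*, where $\beta>0$, if $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$ on $E$.

Given $F:E\times E\to\mathbb R$ and $\varphi:E\to\mathbb R\cup\{+\infty\}$, the *generalized mixed equilibrium problem* asks for $x\in\operatorname{dom}\varphi$ with
$$F(x,y)+\langle Ax,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\qquad y\in E.$$
Its solution set is $\mathrm{GMEP}(F,\varphi,A)$. For $F=0$ and $\varphi=0$ this is the solution set $\mathrm{VI}(E,A)$ of a variational inequality.

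In 2008, Takahashi, Takeuchi and Kubota [1] introduced the shrinking projection method. One fixes $x_0\in H$ and sets $E_1=E$ and $x_1=P_Ex_0$. After computing a point $t_n$ from $x_n$, one puts
$$D_n=\{w\in H:\|t_n-w\|\le\|x_n-w\|\},\qquad E_{n+1}=E_n\cap D_n,\qquad x_{n+1}=P_{E_{n+1}}x_0.\tag{1.1}$$
We say that the method *stops* if some $E_{n+1}$ is empty. In 2009, Kimura and Takahashi [2] deduced convergence from the nesting of the sets $E_n$ and identified the limit afterwards. We follow that order of argument.

In 2011, Jitpeera and Kumam [3] applied (1.1) to five problems at once, with
$$t_n=\sum_{i=1}^m\alpha_n^{(i)}T_{i,n}x_n,\qquad \alpha_n\in\Delta_m:=\Big\{\alpha\in[0,1]^m:\sum_i\alpha^{(i)}=1\Big\}\tag{1.2}$$
and $m=5$. Here $T_{i,n}$ is a nonexpansive mapping whose fixed points solve the $i$th problem. They assumed that the common solution set $\Theta$ is nonempty, that the weights have positive limits, and that the step sizes obey certain bounds and an increment condition. Their conclusion is that $x_n\to P_\Theta x_0$. Uba's recent extensions of such schemes to countable families in Banach spaces [4, 5] use constant weights and also assume a common solution.

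For related methods, solvability is known to be reflected in the iterates. Solodov and Svaiter [6] showed this for one maximal monotone operator, and Aoyama, Kohsaka and Takahashi [7] did so for shrinking projections with firmly nonexpansive mappings. The closest result is the trichotomy of Bauschke and Combettes [8]: a Haugazeau-type method converges to the nearest common fixed point if there is one, and otherwise stops or tends to infinity. See Chancelier [9] for its relation to (1.1). That trichotomy rests on a coherence hypothesis, which requires cluster points to be common fixed points.

For averages, this requirement is the difficulty. When $\Theta=\emptyset$, an average may still have fixed points, such as the least-squares solutions in [10]. For example, take $E=[-1,1]$, $T_1\equiv1$, $T_2\equiv-1$, equal weights and $x_0=0$. Then $x_n\equiv0$, although neither mapping fixes $0$. We call a limit outside $\Theta$ a *false limit*.

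In this paper we study which weights exclude false limits. The answer involves quadratic variation in the sense of Wiener [11]. The idea of varying the weights to reveal the individual terms resembles persistent excitation in adaptive control.

Theorem 3.1 contains the main theorem of [3] and removes its assumption $\Theta\ne\emptyset$ for rough weights and step sizes of finite quadratic variation. Theorems 3.2 and 3.3 are converses, and neither assumes any monotonicity of the weights. In the dimensions stated there, the resulting criterion is exact for any finite number of Lipschitz mappings and for two nonexpansive mappings. For three or more nonexpansive mappings we obtain a sufficient condition and a necessary one. We prove that they agree only for the two classes of weights in Theorem 4.2.

## 2. Preliminaries

We call $(F,\varphi)$ *admissible* if it satisfies the standing assumptions of [3]:

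- $\varphi$ is proper, convex and lower semicontinuous.
- $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$ for $x,y\in E$.
- $F(x,\cdot)$ is convex and lower semicontinuous, and $F(\cdot,y)$ is weakly upper semicontinuous.
- Either $E$ is bounded, or for each $x\in H$ and $r>0$ there is $y\in\operatorname{dom}\varphi$ such that $F(z,y)+\varphi(y)+\frac1r\langle y-z,z-x\rangle<\varphi(z)$ for all $z\in E$ outside a bounded set.

**Lemma 2.1** (see [12] and [3, Lemma 2.9]). *Let $(F,\varphi)$ be admissible and $r>0$. For each $x\in H$ there is exactly one $u=Q_rx\in\operatorname{dom}\varphi$ with*
$$F(u,y)+\varphi(y)-\varphi(u)+\tfrac1r\langle y-u,u-x\rangle\ge0,\qquad y\in E.$$
*The mapping $Q_r$ is firmly nonexpansive.*

For $F=0$ and $\varphi=0$ we have $Q_r=P_E$. The next lemma is standard.

**Lemma 2.2.** *Let $A$ be $\beta$-inverse-strongly monotone and put $J_r=Q_r(I-rA)$. For $r,r'\in(0,2\beta]$, the mapping $J_r$ is nonexpansive, $F(J_r)=\mathrm{GMEP}(F,\varphi,A)$, and*
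$$\|J_{r'}x-J_rx\|\le|1-r'/r|\,\|x-J_rx\|,\qquad x\in E.\tag{2.1}$$

*Proof.* The mapping $I-rA$ is nonexpansive, and the description of $F(J_r)$ follows from Lemma 2.1. Put $u=J_rx$ and $u'=J_{r'}x$. Test the inequality for $u$ at $u'$ and the inequality for $u'$ at $u$, and add. This gives
$$\Big\langle u'-u,\frac{u-x}{r}-\frac{u'-x}{r'}\Big\rangle\ge0.$$
Hence $\|u'-u\|^2\le(r'/r-1)\langle u'-u,u-x\rangle$, which implies (2.1). ∎

If $S$ is $k$-strictly pseudocontractive, then $S_k=kI+(1-k)S$ is nonexpansive and $F(S_k)=F(S)$ [13]. We also use the Kirszbraun–Valentine theorem: a Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same constant [14].

For a sequence $s=(s_n)$ in a Hilbert space, put
$$V_n(s)=\sup\Big\{\sum_{j=1}^p\|s_{n_j}-s_{n_{j-1}}\|^2:1\le n_0<\dots<n_p\le n\Big\},$$
with $V_1(s)=0$. The *quadratic variation* of $s$ is $V(s)=\sup_nV_n(s)$. We write $s\in\mathcal V$ if it is finite. Since
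$$\|s_l-s_n\|^2\le V_l(s)-V_n(s),\qquad n<l,\tag{2.2}$$
every sequence in $\mathcal V$ converges. The class $\mathcal V$ is a vector space, stable under Lipschitz mappings and under changes of finitely many terms. It contains all square summable sequences and all bounded monotone real sequences.

**Lemma 2.3.** *For any points $t_n$, the iterates (1.1) satisfy*
$$\|x_l-x_n\|^2\le\|x_l-x_0\|^2-\|x_n-x_0\|^2,\qquad1\le n\le l,\tag{2.3}$$
*as long as they are defined. Either the method stops, or $\|x_n\|\to\infty$, or $(x_n)$ converges strongly. In the last case $(x_n)$ and $(t_n)$ belong to $\mathcal V$ and have the same limit.*

*Proof.* Inequality (2.3) holds because $x_l\in E_n$ and $x_n=P_{E_n}x_0$. In particular, $\|x_n-x_0\|$ is nondecreasing. If the sequence is infinite and bounded, summing (2.3) shows that $(x_n)\in\mathcal V$. Since $x_{n+1}\in D_n$, we have $\|t_n-x_n\|\le2\|x_{n+1}-x_n\|$. Thus $(t_n-x_n)$ is square summable. ∎

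**Definition 2.4.** A sequence $(\alpha_n)\subset\Delta_m$ is *rough* if every sequence $(b_n)\subset\mathbb R^m$ with
$$(b_n)\in\mathcal V,\qquad\langle\alpha_n,b_n\rangle=0\quad\text{for all }n\tag{2.4}$$
tends to $0$. For integers $p<q$, the *width* of the weights on $[p,q)$ is
$$w(p,q)=\min_{\|b\|_\infty=1}\ \max_{p\le n<q}|\langle\alpha_n,b\rangle|.$$

**Lemma 2.5.**

1. *Let $(\alpha_n)$ be rough and $t_n=\sum_i\alpha_n^{(i)}u_n^{(i)}$. If $(t_n)$ and all $(u_n^{(i)})$ belong to $\mathcal V$, then these sequences have the same limit.*
2. *If $\sum_jw(n_{j-1},n_j)^2=\infty$ for some $n_0<n_1<\cdots$, then $(\alpha_n)$ is rough.*
3. *The weights $\alpha_n=(a_n,1-a_n)\in\Delta_2$ are rough if and only if $V(a)=\infty$.*

*Proof.* (1) For each $e\in H$, the numbers $b_n^{(i)}=\langle u_n^{(i)}-t_n,e\rangle$ satisfy (2.4). Hence the limit of $u_n^{(i)}-t_n$ is orthogonal to every $e$.

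(2) Under (2.4) we have $|\langle\alpha_n,b_q\rangle|\le\|b_q-b_n\|$. Therefore $w(p,q)\|b_q\|_\infty\le\max_{p\le n<q}\|b_q-b_n\|$. By (2.2),
$$\sum_jw(n_{j-1},n_j)^2\|b_{n_j}\|_\infty^2\le V(b)<\infty,$$
so the limit of $(b_n)$ is $0$.

(3) If $a\in\mathcal V$, then $b_n=(1-a_n,-a_n)$ satisfies (2.4) and does not tend to $0$. Conversely, suppose that (2.4) holds and $b_n\to b\ne0$. Then $a_n(b_n^{(2)}-b_n^{(1)})=b_n^{(2)}$, so $b^{(1)}=b^{(2)}$ would force $b=0$. Thus $b^{(1)}\ne b^{(2)}$, and for large $n$ the number $a_n$ is a Lipschitz function of $b_n$. Hence $a\in\mathcal V$. ∎

Two geometric lemmas serve to construct false limits. The first lifts a sequence of small quadratic variation to a path that moves steadily away from the origin.

**Lemma 2.6.** *Let $(s_n)\subset\mathbb R^d$ satisfy $s_1=0$ and $V(s)\le1/200$. There are distinct points $y_n=(s_n,p_n)\in\mathbb R^{d+1}$, with $y_1=0$ and $\|y_n\|^2\le2$, such that*
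$$\tau_n:=\langle y_{n+1},y_{n+1}-y_n\rangle>0,\qquad\langle y_{n+1},y_l-y_{n+1}\rangle\ge\frac{\tau_n}{16}\quad(l\ge n+2).\tag{2.5}$$

*Proof.* Write $V_n=V_n(s)$ and define
$$\kappa_1=1+100V_2,\qquad\kappa_n=\tfrac14\kappa_{n-1}+100(V_{n+1}-V_n)\quad(n\ge2),\qquad\Omega_n=\sum_{j<n}\kappa_j.$$
Then $\sum_n\kappa_n\le\frac43(1+\frac12)=2$, so $1\le\Omega_n\le2$ for $n\ge2$. Put $p_n=(\Omega_n-\|s_n\|^2)^{1/2}$. Then $\|y_n\|^2=\Omega_n$ is strictly increasing. Since $\|s_n\|^2\le1/200$, we have $p_n\ge0.99$ for $n\ge2$.

Let $2\le n<l$ and $\Lambda=\Omega_l-\Omega_n\le1$. By (2.2), $\|s_l-s_n\|\le0.1\sqrt\Lambda$, and hence
$$|p_l-p_n|\le\frac{\Lambda+\|s_l+s_n\|\,\|s_l-s_n\|}{1.98}\le0.6\sqrt\Lambda.$$
Thus $\|y_l-y_n\|^2\le\Lambda/2$, and
$$\langle y_n,y_l-y_n\rangle=\tfrac12(\Lambda-\|y_l-y_n\|^2)\ge\Lambda/4.$$
Also $\tau_n=\frac12(\kappa_n+\|y_{n+1}-y_n\|^2)\in(0,\kappa_n]$ for every $n\ge1$. For $l\ge n+2$ we conclude that $\langle y_{n+1},y_l-y_{n+1}\rangle\ge\kappa_{n+1}/4\ge\kappa_n/16\ge\tau_n/16$. ∎

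The second lemma shows that an arbitrarily small displacement $t_n-x_n$ can produce a prescribed move along the boundary of an earlier half-space.

**Lemma 2.7.** *Let $h\ne0$, let $y,y'\in h^\perp$, and suppose that $\tau=\langle y',y'-y\rangle>0$. For $\delta>0$ put*
$$\eta=\frac{2\delta\tau}{\|\delta y'-h\|^2},\qquad d=\eta(\delta y'-h),\qquad x=h+y,\qquad t=x+d.$$

1. *For $w=h+y''$ with $y''\in h^\perp$, we have $\|x-w\|^2-\|t-w\|^2=\|d\|^2\langle y',y''-y'\rangle/\tau$.*
2. *The point $h+y'$ has least norm among all $w$ with $\|t-w\|\le\|x-w\|$ and $\langle w-h,h\rangle\ge0$.*
3. *We have $\langle d,h\rangle<0$. As $\delta\to0$, $d\to0$ and $d/\|d\|\to-h/\|h\|$.*

*Proof.* The choice of $\eta$ gives $\|d\|^2=2\eta\delta\tau=2\langle d,y'-y\rangle$. Hence, for every $w\in H$,
$$\|x-w\|^2-\|t-w\|^2=2\langle d,w-h-y'\rangle,$$
which proves (1). Both half-spaces in (2) have $h+y'$ on their boundary. Moreover,
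$$h+y'=(1+1/\delta)h+d/(\eta\delta)$$
is a positive combination of their inner normals. This proves (2). Part (3) follows from the formula for $d$. ∎

## 3. Main Results

We begin with the algorithm of [3], with no solvability assumption.

**Theorem 3.1.** *Let $S:E\to E$ be $k$-strictly pseudocontractive. Let $A_i:E\to H$ be $\beta_i$-inverse-strongly monotone for $i=2,\dots,5$, and let $(F_4,\varphi)$ and $(F_5,\varphi)$ be admissible. Consider the possibly empty set*
$$\Theta=F(S)\cap\mathrm{VI}(E,A_2)\cap\mathrm{VI}(E,A_3)\cap\mathrm{GMEP}(F_4,\varphi,A_4)\cap\mathrm{GMEP}(F_5,\varphi,A_5).$$
*Let $J_r^{(i)}$ be the mapping of Lemma 2.2 for the $i$th problem. Let $\alpha_n\in\Delta_5$ and $0<c\le r_n^{(i)}\le2\beta_i$, and generate $(x_n)$ by (1.1) with*
$$t_n=\alpha_n^{(1)}S_kx_n+\sum_{i=2}^5\alpha_n^{(i)}J^{(i)}_{r_n^{(i)}}x_n.\tag{3.1}$$

*(a) Suppose that $(\alpha_n)$ is rough and that the four step size sequences belong to $\mathcal V$, as constant or monotone ones do. Then exactly one of the following holds:*

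- *$\Theta\ne\emptyset$, and $x_n\to P_\Theta x_0$ strongly;*
- *$\Theta=\emptyset$, and the method stops;*
- *$\Theta=\emptyset$, and $\|x_n\|\to\infty$.*

*(b) Suppose instead that $\Theta\ne\emptyset$ and $\limsup_n\alpha_n^{(i)}>0$ for each $i$. Then $x_n\to P_\Theta x_0$ strongly, with no further condition on the step sizes.*

Part (b) follows the approach of [2] and contains [3, Theorem 3.1]. The new assertion is (a). It applies to some weights with positive limits, for instance
$$\alpha_n=(1-\varepsilon_n)\big(\tfrac15,\dots,\tfrac15\big)+\varepsilon_n\mathbf e_{i_n},\qquad\varepsilon_n=(n+1)^{-1/2},$$
where $\mathbf e_{i_n}$ runs cyclically through the coordinate vectors (see Theorem 4.2).

*Proof.* Write (3.1) in the form (1.2) and put $u_n^{(i)}=T_{i,n}x_n$. Each $T_{i,n}$ is nonexpansive, and its fixed point set is the solution set $\Theta_i$ of the $i$th problem. In particular, $\Theta$ is closed and convex. We argue in four steps.

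*Step 1. It suffices to show that a strong limit $z$ of $(x_n)$ belongs to $\Theta$.*

For $p\in\Theta$ we have $\|t_n-p\|\le\|x_n-p\|$, so $\Theta\subset E_n$ for all $n$. If $\Theta\ne\emptyset$, the method does not stop, and $\|x_n-x_0\|\le\operatorname{dist}(x_0,\Theta)$. By Lemma 2.3, $x_n\to z$ with $\|z-x_0\|\le\operatorname{dist}(x_0,\Theta)$. Thus $z\in\Theta$ implies $z=P_\Theta x_0$. If $\Theta=\emptyset$, the same claim excludes convergence, and Lemma 2.3 leaves the other two alternatives.

From now on, assume that $x_n\to z$.

*Step 2. If $u_n^{(i)}\to z$ along a subsequence, then $z\in\Theta_i$.*

For $i=1$ this follows from the continuity of $S_k$. For $i\ge2$, omit the index $i$ and pass to a further subsequence with $r_n\to r\in[c,2\beta]$. By (2.1),
$$\|J_{r_n}x_n-J_rz\|\le\|x_n-z\|+|1-r_n/r|\,\|z-J_rz\|\to0.\tag{3.2}$$
Hence $J_rz=z$.

*Step 3. Proof of (a).*

By Lemma 2.3, $(x_n),(t_n)\in\mathcal V$ and $t_n\to z$. Hence $(u_n^{(1)})\in\mathcal V$. For $i\ge2$ the step sizes converge, so (3.2) shows that $K=\sup_n\|x_n-u_n^{(i)}\|$ is finite. By (2.1),
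$$\|u_l^{(i)}-u_n^{(i)}\|\le\|x_l-x_n\|+\frac Kc\,|r_l^{(i)}-r_n^{(i)}|.$$
Therefore $(u_n^{(i)})\in\mathcal V$. Lemma 2.5(1) gives $u_n^{(i)}\to z$ for every $i$, and Step 2 gives $z\in\Theta$.

*Step 4. Proof of (b).*

For $p\in\Theta$, nonexpansiveness gives $\|x_n-u_n^{(i)}\|^2\le2\langle x_n-u_n^{(i)},x_n-p\rangle$. Consequently,
$$\sum_i\alpha_n^{(i)}\|x_n-u_n^{(i)}\|^2\le2\langle x_n-t_n,x_n-p\rangle\to0.$$
For each $i$, apply Step 2 to a subsequence on which $\alpha_n^{(i)}$ stays away from $0$. ∎

We turn to the converses. For fixed mappings $T_1,\dots,T_m:E\to E$, the *averaged method* means (1.1)–(1.2) with $T_{i,n}=T_i$.

**Theorem 3.2.** *Let $\dim H\ge3$ and $(\alpha_n)\subset\Delta_m$. Suppose that $(\langle\alpha_n,b\rangle)\in\mathcal V$ for some $b\in\mathbb R^m$ whose entries are not all equal. Then there are a closed ball $E$ and nonexpansive mappings $T_1,\dots,T_m:E\to E$ with no common fixed point for which the averaged method with $x_0=0$ converges strongly.*

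*For $m=5$ and any constant step sizes $r^{(i)}>0$, this is an instance of (3.1) with $k=0$ and $\beta_i=r^{(i)}/2$. Each of its five problems is solvable, but $\Theta=\emptyset$.*

*Proof.* Put $\gamma_n=\langle\alpha_n,b\rangle$. After subtracting one constant from all entries of $b$, we may assume that $\gamma_n\to0$. Fix orthonormal vectors $e,e',e''$. If $\gamma_n\equiv0$, the constant mappings $T_i\equiv b^{(i)}e$ on a large ball centered at $0$ give $x_n\equiv0$, which proves the first assertion.

Otherwise, let $N$ be the last index at which $|\gamma_n|$ is maximal. Replacing $b$ by $-b$ if necessary, we have
$$\gamma_N>\gamma_l\qquad(l>N).\tag{3.3}$$
Put $\sigma_n=\varepsilon\gamma_n$, where $\varepsilon>0$ will be small. We construct bounded sequences $(x_n)$ and $(t_n)$ that satisfy (1.1) on $H$ and
$$\|(t_n-\sigma_ne)-(t_l-\sigma_le)\|\le\|x_n-x_l\|\qquad(n<l).\tag{3.4}$$
For $n<l$, write $\sigma=\sigma_n-\sigma_l$ and
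$$G(n,l)=\|x_n-x_l\|^2-\|t_n-x_l\|^2,$$
$$G'(n,l)=\|x_n-x_l\|^2-\|t_n-x_l-\sigma e\|^2=G(n,l)+2\sigma\langle t_n-x_l,e\rangle-\sigma^2.\tag{3.5}$$
Thus $x_l\in D_n$ if and only if $G(n,l)\ge0$.

*Step 1. The first $N$ iterations.*

Let $q=e+e'$ and $x_1=0$. For $n\le N$ put $t_n=q+\sigma_ne$ and $x_{n+1}=P_{D_n}0$. Whenever $\|t_n\|>\|x_n\|$,
$$x_{n+1}=\frac{\|t_n\|^2-\|x_n\|^2}{2\|t_n-x_n\|^2}(t_n-x_n)\quad\text{and}\quad G(n,n+1)=0.$$
At $\varepsilon=0$ we obtain $x_n=(1-2^{1-n})q$. The formula therefore applies for all small $\varepsilon$, and $x_1,\dots,x_{N+1}$ depend continuously on $\varepsilon$.

Put $h=x_{N+1}\in\operatorname{span}\{e,e'\}$. Then $D_N=\{w:\langle w-h,h\rangle\ge0\}$. Let $v$ be the unit vector of $\operatorname{span}\{e,e'\}$ with $v\perp h$ and $\langle v,e\rangle>0$. As $\varepsilon\to0$, we have $h\to(1-2^{-N})q$ and $\langle v,e\rangle\to1/\sqrt2$.

*Step 2. The remaining points $x_n$ and the choice of $\varepsilon$.*

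Choose $M>0$, independent of $\varepsilon$, such that $s_n=(\gamma_n-\gamma_{N+1})/M$, $n\ge N+1$, has quadratic variation at most $1/200$. Lemma 2.6, with shifted indices, supplies numbers $p_n$. For $n\ge N+1$ define
$$y_n=\frac{9M\varepsilon}{\langle v,e\rangle}(s_nv+p_ne''),\qquad x_n=h+y_n.$$
This agrees with $x_{N+1}=h$. The vectors $y_n$ lie in $h^\perp$, satisfy (2.5), and tend to $0$ uniformly as $\varepsilon\to0$. Furthermore,
$$\langle x_n-x_l,e\rangle=9(\sigma_n-\sigma_l)\qquad(n,l>N).\tag{3.6}$$

Let $n<N$, $l\ge n+2$ and $j=\min\{l,N+1\}$. As $\varepsilon\to0$, both $G(n,l)$ and $G'(n,l)$ tend, uniformly in $l$, to
$$\big[(2^{1-n}-2^{1-j})^2-(2^{1-j})^2\big]\|q\|^2.$$
These finitely many limits are positive, because $j\ge n+2$.

For $n=N<l$ we have $G(N,l)=0$ and
$$G'(N,l)=\sigma\big(2\langle t_N-x_l,e\rangle-\sigma\big).$$
Here $\sigma>0$ by (3.3), and the second factor tends uniformly to $2^{1-N}$. We may therefore fix $\varepsilon>0$ such that
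$$G(n,l)\ge0\quad(n\le N,\ l>n),\qquad G'(n,l)>0\quad(n\le N<l).\tag{3.7}$$

*Step 3. The remaining points $t_n$.*

For $n>N$, let $t_n=x_n+d_n$ be given by Lemma 2.7 with $y=y_n$, $y'=y_{n+1}$ and a parameter $\delta_n>0$. By Lemma 2.7(1) and (2.5),
$$G(n,n+1)=0,\qquad G(n,l)\ge\|d_n\|^2/16\quad(l\ge n+2).$$
Together with (3.7), this shows that $x_{n+1}\in D_1\cap\dots\cap D_n$ for every $n$. For $n\le N$, the point $x_{n+1}$ has least norm in $D_n$. For $n>N$, it has least norm in $D_N\cap D_n$ by Lemma 2.7(2). Thus (1.1) holds for every choice of the $\delta_n$.

For $N<n<l$, (3.5) and (3.6) give
$$G'(n,l)=G(n,l)+17\sigma^2+2\sigma\langle d_n,e\rangle\ge G(n,l)-\|d_n\|^2/17.\tag{3.8}$$
Hence $G'(n,l)>0$ whenever $l\ge n+2$.

*Step 4. The choice of the parameters $\delta_l$.*

For $l\le N$ the left side of (3.4) vanishes. For $l=N+1,N+2,\dots$ in turn, we choose $\delta_l$ so small that

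- (i) $G'(l,l+1)>0$ if $\sigma_l\ne\sigma_{l+1}$;
- (ii) (3.4) holds for every $n<l$.

Requirement (i) holds for small $\delta_l$ by the equality in (3.8), since $d_l\to0$ as $\delta_l\to0$. Requirement (ii) consists of the finitely many inequalities
$$\|t_n-x_l-\sigma e-d_l\|\le\|x_n-x_l\|.$$
Each of them holds for small $\delta_l$ if $G'(n,l)>0$. By (3.7), Step 3 and the earlier instances of (i), the only remaining case is $n=l-1>N$ with $\sigma=0$. In that case $G(n,l)=0$, so
$$\|t_n-x_l-d_l\|^2=\|x_n-x_l\|^2-\|d_l\|\Big(2\Big\langle t_n-x_l,\frac{d_l}{\|d_l\|}\Big\rangle-\|d_l\|\Big).$$
Since $x_n-x_l\perp h$, Lemma 2.7(3) shows that the last bracket tends to $-2\langle d_n,h\rangle/\|h\|>0$ as $\delta_l\to0$. Thus (ii) can be met in this case too.

*Step 5. The mappings.*

The sequence $(x_n)$ is bounded, so by Lemma 2.3 both $(x_n)$ and $(t_n)$ converge. By (3.4), the assignment $x_n\mapsto t_n-\sigma_ne$ extends to a nonexpansive mapping $T:H\to H$. After composing with the projection onto a large ball, we may assume that $T$ has bounded range. Put
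$$T_ix=Tx+\varepsilon b^{(i)}e.$$
Let $E$ be a closed ball containing all $x_n$ and the ranges of all $T_i$. Then $\sum_i\alpha_n^{(i)}T_ix_n=t_n$, so the averaged method on $E$ generates $(x_n)$. If $b^{(i)}\ne b^{(j)}$, then $T_ix\ne T_jx$ for every $x$. Hence there is no common fixed point.

For the last assertion, take $S=T_1$, $A_i=(I-T_i)/r^{(i)}$, $F_4=F_5=0$ and $\varphi=0$. Then $A_i$ is $(r^{(i)}/2)$-inverse-strongly monotone and $J^{(i)}_{r^{(i)}}=T_i$. Each $T_i$ has a fixed point, because it is a nonexpansive self-mapping of a closed ball in a Hilbert space [14]. ∎

For Lipschitz mappings, roughness itself is the exact condition.

**Theorem 3.3.** *For $(\alpha_n)\subset\Delta_m$, consider the following statements.*

1. *$(\alpha_n)$ is rough.*
2. *For all $E$, all $x_0$ and all Lipschitz mappings $T_1,\dots,T_m:E\to E$, a strong limit of the averaged method is a common fixed point.*

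*Then (1) implies (2). If $\dim H\ge m+2$, then (2) implies (1).*

*Proof.* Assume (1) and let $x_n\to z$. By Lemma 2.3, $(t_n)$ and all $(T_ix_n)$ belong to $\mathcal V$, and $t_n\to z$. Lemma 2.5(1) gives $T_iz=z$ for every $i$.

Conversely, let $(b_n)$ satisfy (2.4) with $b_n\to b\ne0$. Fix a unit vector $h$ and identify $\mathbb R^{m+1}$ with a subspace of $h^\perp$. Apply Lemma 2.6 to $s_n=(b_n-b_2)/M$, $n\ge2$, with $M$ large. Put $x_0=x_1=0$, $t_1=2h$, and $x_n=h+y_n$ for $n\ge2$.

For $l\ge2$, take $t_l=x_l+d_l$ from Lemma 2.7 with $y=y_l$ and $y'=y_{l+1}$, choosing $\delta$ so that $\|d_l\|\le\min_{n<l}\|x_n-x_l\|$. Since $D_1=\{w:\langle w-h,h\rangle\ge0\}$, Lemma 2.7 and (2.5) show that (1.1) holds with $E=H$. For $n<l$,
$$\|t_n-t_l\|\le\|t_n-x_l\|+\|d_l\|\le2\|x_n-x_l\|.$$
Also $\|b_n-b_l\|\le M\|x_n-x_l\|$ for $n,l\ge2$, while $\|x_1-x_l\|\ge1$ for $l\ge2$. Hence $x_n\mapsto t_n+b_n^{(i)}h$ is Lipschitz and extends to a Lipschitz mapping $T_i:H\to H$.

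By (2.4), $\sum_i\alpha_n^{(i)}T_ix_n=t_n$, so the averaged method generates $(x_n)$. This sequence is bounded and therefore converges to some $z$. But $T_iz=z+b^{(i)}h\ne z$ for some $i$. ∎

Call $(\alpha_n)\subset\Delta_m$ *decisive* if the following holds for all $E$, all $x_0$ and all nonexpansive $T_1,\dots,T_m:E\to E$. The averaged method converges strongly if and only if $C=\bigcap_iF(T_i)\ne\emptyset$, and its limit is then $P_Cx_0$.

**Corollary 3.4.** *Rough weights are decisive. If $\dim H\ge3$ and $(a_n)\subset[0,1]$, then the weights $(a_n,1-a_n)$ are decisive if and only if $V(a)=\infty$.*

*Proof.* The first claim follows from Theorem 3.3 and the argument of Step 1 in Theorem 3.1. The second follows from Lemma 2.5(3) and Theorem 3.2 with $b=(1,0)$. ∎

Slow oscillations count in this criterion. For example, with $L_n=\log(n+2)$, the sequence $a_n=\frac12+\frac{\sin L_n}{4\sqrt{L_n}}$ has square summable increments. Nevertheless $V(a)=\infty$, because its $j$th oscillation has size of order $j^{-1/2}$.

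**Remark 3.5.** In Theorem 3.1(a), it is not enough that the step sizes converge. Take any positive weights with positive limits, rough or not. On $E=\mathbb R$ let $Sx=x-1$, $k=0$ and $A_2\equiv-1$, and let the other mappings $A_i$, the bifunctions and $\varphi$ be zero. Constant mappings are inverse-strongly monotone with every modulus. The convergent step sizes $r_n^{(2)}=\alpha_n^{(1)}/\alpha_n^{(2)}$ give $t_n=x_n$. Thus $(x_n)$ is constant, although $\Theta=\emptyset$.

## 4. Convex Feasibility Problem

We now seek a point of $C=\bigcap_{i=1}^mF(T_i)$, where $m\ge2$ and each $T_i:E\to E$ is nonexpansive, without knowing whether $C$ is empty. This covers projections onto closed convex subsets of $E$. By Lemma 2.2, it also covers the finite systems of [3, Section 4] with constant step sizes. Put
$$\operatorname{res}(x)=\max_i\|x-T_ix\|,\qquad g=\inf_{x\in E}\operatorname{res}(x).$$
The widths of the weights bound the time needed to detect inconsistency.

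**Theorem 4.1.** *Let $1\le n_0<\dots<n_p$ and $W=\sum_{j=1}^pw(n_{j-1},n_j)^2>0$. If the averaged method defines $x_{n_p}$, then*
$$\sum_{j=1}^pw(n_{j-1},n_j)^2\operatorname{res}(x_{n_j})^2\le4\|x_{n_p}-x_0\|^2.\tag{4.1}$$
*In particular:*

1. *If $C\ne\emptyset$, then $\min_{1\le j\le p}\operatorname{res}(x_{n_j})\le2\operatorname{dist}(x_0,C)/\sqrt W$.*
2. *If $g>0$, if $\|x-x_0\|\le R$ on $E$, and if $W>4R^2/g^2$, then the method stops before producing $x_{n_p}$.*

*Proof.* Fix $j$, put $x=x_{n_j}$, and let $n_{j-1}\le n<n_j$. The mapping $U_n=\sum_i\alpha_n^{(i)}T_i$ is nonexpansive, and $x\in D_n$. Hence
$$\|x-U_nx\|\le\|x-t_n\|+\|U_nx_n-U_nx\|\le2\|x-x_n\|.$$
Choose a unit vector $e$ such that $b=(\langle x-T_ix,e\rangle)_{i=1}^m$ satisfies $\|b\|_\infty=\operatorname{res}(x)$. Then $|\langle\alpha_n,b\rangle|\le2\|x-x_n\|$. Maximizing over $n$ and using (2.3), we get
$$w(n_{j-1},n_j)^2\operatorname{res}(x_{n_j})^2\le4\big(\|x_{n_j}-x_0\|^2-\|x_{n_{j-1}}-x_0\|^2\big).$$
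Summation gives (4.1). Statement (1) follows because $\|x_n-x_0\|\le\operatorname{dist}(x_0,C)$. In (2), the existence of $x_{n_p}$ would give $g^2W\le4R^2$, a contradiction. ∎

Finally, we determine how strongly constant weights must be perturbed, cyclically or at random, to become decisive.

**Theorem 4.2.** *Let $\dim H\ge3$, let $a\in\Delta_m$ have positive entries, and put*
$$\alpha_n=(1-\varepsilon_n)a+\varepsilon_n\mathbf e_{i_n},\qquad0\le\varepsilon_n<1.$$
*Assume one of the following:*

- *(i) $i_n$ runs cyclically through $1,\dots,m$, and $(\varepsilon_n)$ is nonincreasing;*
- *(ii) the $i_n$ are independent and uniform on $\{1,\dots,m\}$, and $(\varepsilon_n)$ is any deterministic sequence.*

*If $\sum_n\varepsilon_n^2=\infty$, the weights are rough and hence decisive, almost surely in case (ii). If $\sum_n\varepsilon_n^2<\infty$, they are not decisive.*

*Proof.* If $\sum_n\varepsilon_n^2<\infty$, then $(\alpha_n-a)$ is square summable, and Theorem 3.2 applies with $b=\mathbf e_1$. Assume now that $\sum_n\varepsilon_n^2=\infty$.

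*Case (i).* Let $\|b\|_\infty=1$, $u=\langle a,b\rangle$ and $K=\max_{p\le n<p+m}|\langle\alpha_n,b\rangle|$. Changing the sign of $b$ if necessary, assume that $u\ge0$. We have
$$\langle\alpha_n,b\rangle=(1-\varepsilon_n)u+\varepsilon_nb^{(i_n)}.$$
Some entry of $b$ is at least $u$, so $u\le K$. It follows that $\varepsilon_n|b^{(i_n)}|\le2K$ throughout the cycle. Hence $w(p,p+m)\ge\varepsilon_{p+m}/2$. Since $(\varepsilon_n)$ is nonincreasing, Lemma 2.5(2) applies with $n_j=1+jm$.

*Case (ii).* For $i\ne j$, the events $\{i_n=i,\ i_{n+1}=j\}$ have probability $m^{-2}$. They are independent along even $n$ and along odd $n$. A series of independent, uniformly bounded, nonnegative random variables diverges almost surely if the series of their means diverges. Therefore, almost surely,
$$\sum_{n:\ i_n=i,\ i_{n+1}=j}\varepsilon_n^2=\infty\qquad\text{for all }i\ne j.\tag{4.2}$$

Fix such a realization. Let $(b_n)$ satisfy (2.4), with limit $b$, and put $u_n=\langle a,b_n\rangle$. Then $(u_n)\in\mathcal V$ and
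$$(1-\varepsilon_n)u_n=-\varepsilon_nb_n^{(i_n)}.\tag{4.3}$$
If $\langle a,b\rangle>0$, then (4.3) gives $b_n^{(i_n)}<0$ for large $n$. Every index occurs infinitely often, so all entries of $b$ would be nonpositive, which is impossible. The case $\langle a,b\rangle<0$ is symmetric. Thus $\langle a,b\rangle=0$.

If $b\ne0$, there are therefore indices with $b^{(i)}<0<b^{(j)}$. For large $n$ with $i_n=i$ and $i_{n+1}=j$, (4.3) gives $u_n\ge\varepsilon_n|b^{(i)}|/2$ and $u_{n+1}\le0$. By (4.2), $\sum_n(u_{n+1}-u_n)^2=\infty$, contradicting $(u_n)\in\mathcal V$. Hence $b=0$, and the weights are rough. ∎

In particular, the amplitudes $\varepsilon_n=(n+1)^{-\theta}$, $\theta>0$, give decisive weights in Theorem 4.2 exactly when $\theta\le1/2$, almost surely in the random case.

## References

[1] W. Takahashi, Y. Takeuchi and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *J. Math. Anal. Appl.* 341 (2008), 276–286.

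[2] Y. Kimura and W. Takahashi, "On a hybrid method for a family of relatively nonexpansive mappings in a Banach space," *J. Math. Anal. Appl.* 357 (2009), 356–363.

[3] T. Jitpeera and P. Kumam, "The shrinking projection method for common solutions of generalized mixed equilibrium problems and fixed point problems for strictly pseudocontractive mappings," *J. Inequal. Appl.* 2011, Article ID 840319.

[4] M. O. Uba, "A hybrid method for countable equilibrium, variational inequality and maximal monotone inclusion problems with fixed point constraints," arXiv:2606.00575, 2026.

[5] M. O. Uba, "Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints," arXiv:2608.04427, 2026.

[6] M. V. Solodov and B. F. Svaiter, "Forcing strong convergence of proximal point iterations in a Hilbert space," *Math. Program.* 87 (2000), 189–202.

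[7] K. Aoyama, F. Kohsaka and W. Takahashi, "Shrinking projection methods for firmly nonexpansive mappings," *Nonlinear Anal.* 71 (2009), e1626–e1632.

[8] H. H. Bauschke and P. L. Combettes, "A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces," *Math. Oper. Res.* 26 (2001), 248–264.

[9] J.-P. Chancelier, "A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces," arXiv:0909.3393, 2009.

[10] P. L. Combettes, "Inconsistent signal feasibility problems: least-squares solutions in a product space," *IEEE Trans. Signal Process.* 42 (1994), 2955–2966.

[11] N. Wiener, "The quadratic variation of a function and its Fourier coefficients," *J. Math. and Phys.* 3 (1924), 72–94.

[12] J.-W. Peng and J.-C. Yao, "A new hybrid-extragradient method for generalized mixed equilibrium problems, fixed point problems and variational inequality problems," *Taiwanese J. Math.* 12 (2008), 1401–1432.

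[13] F. E. Browder and W. V. Petryshyn, "Construction of fixed points of nonlinear mappings in Hilbert space," *J. Math. Anal. Appl.* 20 (1967), 197–228.

[14] K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, 1990.
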